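# Complexity of Loading Narrow Neural Networks in the Real Number Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhang showed that loading a layered net is $NP$-complete in the Blum-Shub-Smale model, using a specially wired net with fixed weights and unboundedly many linear sum units. We strengthen this theorem in three ways. Throughout, outputs must match responses exactly, and the number of inputs is unbounded. First, two linear sum units suffice, in a fully connected net with threshold outputs, no biases and no fixed weights. Second, loading fully connected nets of width two with one output is $NP$-complete over the reals, for the rectifier and for every other continuous, piecewise affine, non-affine activation. It is even hard to tell whether such a net with $N^{\varepsilon}$ weights fits all $N$ items, or every such net with $N^{1-\varepsilon}$ weights fits only a vanishing fraction. Third, for these units the problem stays $NP$-complete over the reals when the learner chooses the architecture, and the least number of weights is hard to approximate within any factor below 2. In the bit model the three problems are $\exists\mathbb R$-hard, the last two under randomized reductions.

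## 1 Introduction

Zhang [22] carried Judd's loading problem [14] into the real number model of Blum, Shub and Smale [5]. We write $NP_{\mathbb R}$ for the class $NP$ of that model. His main theorem is that loading a layered net of linear sum units and linear threshold units is $NP_{\mathbb R}$-complete. The proof builds a polynomial into the wiring, with a column of units for each term, and fixes many weights in advance. It leaves open whether the hardness comes from the data or from the architecture.

Later work has mostly used rational data and the class $\exists\mathbb R$, the bit model counterpart of $NP_{\mathbb R}$ (see [18]). Abrahamsen, Kleist and Miltzow [1] proved $\exists\mathbb R$-completeness without fixed weights, for linear nets whose wiring still encodes the instance. Hankala et al. [12] treated other activations on specially wired nets. Bertschinger et al. [3] proved $\exists\mathbb R$-completeness for fully connected rectifier (ReLU) nets with two inputs, two outputs and one hidden layer, and asked about other architectures. With one hidden layer and one output the problem is in $NP$ [2, 3]. In [1] and [3] the width grows with the instance, and the learner must use the prescribed architecture.

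Less is known about the real complexity of narrow nets, or of finding a small net. Bournez et al. [6] study narrow nets, but for verification rather than loading. Ordinary $NP$-hardness is known for minimizing threshold nets [17], rectifier nets with two hidden layers [16], and Boolean circuits consistent with a sample [13]. Stade [20] proved $\exists\mathbb R$-hardness of approximation for a constraint satisfaction problem.

This paper proves three results. They concern exact agreement, with the number of inputs part of the instance.

1. Zhang's theorem holds for fully connected nets with only **two hidden units** and no fixed weights. The units are his linear sum and threshold units, without biases (Theorem 3).
2. Loading fully connected nets of **width two with one output** is $NP_{\mathbb R}$-complete, for every continuous, piecewise affine, non-affine activation. On tasks with $N$ items, the hardness survives enlarging the net from $N^{\varepsilon}$ to $N^{1-\varepsilon}$ weights at the same width, even if only a vanishing fraction of the items must be fitted (Theorem 8). Since $O(N)$ weights fit all these tasks, the exponent 1 cannot be raised.
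3. For the same activations, the problem is $NP_{\mathbb R}$-complete when **no architecture is prescribed** and only the number of weights is bounded. Approximating that number within any factor below 2 is $NP_{\mathbb R}$-hard (Theorem 9).

With one hidden unit in the first result, or rectifier nets of width one in the second, loading reduces to linear inequalities (Theorem 11). All our reductions are deterministic in the real number model. In the bit model, those for the second and third results are randomized (Corollary 10).

## 2 Loading Problems over the Reals

An *item* is a pair $(\sigma,\rho)$ of a stimulus and a response, and a *task* is a finite list of items. A net *agrees* with an item if its output on $\sigma$ equals $\rho$. A task can be *loaded* on an architecture if some choice of weights agrees with all its items. All nets are feedforward, and no weight is fixed.

**Instance:** An architecture $A$, given as a graph, and a task $T$.

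**Question:** Can $T$ be loaded on $A$?

A *linear sum unit* outputs a weighted sum of its inputs. A *linear threshold unit* outputs 1 if this sum is nonnegative, and 0 otherwise. In Section 3.2 these are the only units, and they have no biases, as in the constructions of [22].

From Section 3.3 on, every unit adds an adjustable bias to its sum. We also fix a function $\varphi:\mathbb R\to\mathbb R$ that is continuous, piecewise affine with finitely many pieces, and not affine. The main example is the rectifier $u_+=\max(u,0)$. A *$\varphi$-unit* applies $\varphi$ to its sum. A *scalar net* has one output and is made of units of these three types, wired in any way. Its *size* is its number of weights, including biases. Its *entry units* are the units that receive an edge from an input node. We let $J$ be the total number of affine pieces of the three activations.

The architecture $A(w,L)$ has $L$ hidden layers of $w$ $\varphi$-units each, followed by one linear sum unit. Consecutive layers are fully connected, and there are no other edges. The number of input nodes is determined by the task. We call $w$ the *width*.

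In the *free loading problem* the learner chooses the architecture.

**Instance:** A task $T$ with scalar responses, and an integer $S_0$ in unary.

**Question:** Can $T$ be loaded on some scalar net of size at most $S_0$?

Both problems are in $NP_{\mathbb R}$, since one can guess a net and evaluate it. Our reductions start from *4-Feasibility*: given the coefficient vector of a real polynomial $f$ of degree at most 4, decide whether $f$ has a real zero. This problem is $NP_{\mathbb R}$-complete [5]. With integer coefficients in binary it is $\exists\mathbb R$-complete (see [18]).

We write $e_i$ for a unit vector, and $\langle Q,X\rangle=\sum_{a,b}Q_{ab}X_{ab}$ for matrices $Q,X$.

## 3 Complexity of the Loading Problems

The reductions share one idea. The gradient of any affine piece of a net lies in the span of the weight vectors that read the input. We use the task to force this span to meet many prescribed affine spaces. A span of small dimension can do so only if $f$ has a real zero.

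### 3.1 Matrix Rank and 4-Feasibility

The first step is the standard linearization of a polynomial equation. Reductions to minimum rank problems appear in [8], and a gap between ranks $r$ and $2r$ appears, for another problem, in [10].

**LEMMA 1.** Fix $r\ge1$. From $f$ one can compute in polynomial time equations $\langle Q_i,X\rangle=b_i$, $1\le i\le m$, on real $n\times n$ matrices, whose solution set $\mathcal X$ has the following properties.

(a) If $f$ has a real zero, then $\mathcal X$ contains a matrix of rank $r$.

(b) Otherwise every matrix in $\mathcal X$ has rank at least $2r$.

For $r=1$, one equation is $X_{11}=1$ and the others are homogeneous. In this case the matrix in (a) can be taken to be $vv^T$, with all entries of $v$ positive.

**Proof:** Replace each variable by a difference of two new variables. Now $f$ has a zero with positive coordinates if it has any real zero.

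Let $r=1$. Index rows and columns by the monomials of degree at most 2, starting with the monomial 1. Require $X_{11}=1$, and require $X_{\mu,\nu}=X_{\mu',\nu'}$ whenever $\mu\nu=\mu'\nu'$. Write each monomial of $f$ as a product $\mu\nu$, replace it by $X_{\mu,\nu}$, and require the resulting linear form to vanish.

If $v$ lists the values of the monomials at a positive zero, then $vv^T\in\mathcal X$. Conversely, let $X\in\mathcal X$ have rank at most 1. It is symmetric and $X_{11}=1$, so $X=vv^T$, where $v$ is its first column. We have
$$v_{x_ix_j}=X_{x_ix_j,1}=X_{x_i,x_j}=v_{x_i}v_{x_j}.$$
Hence $v$ lists the values of the monomials at a real point. By the last equation, that point is a zero of $f$.

For general $r$, require $X$ to be block diagonal with $r$ blocks, each satisfying the equations above. The ranks of the blocks add. □

Put $k=2r$ and $d=n^2+n$, and identify $\mathbb R^d$ with $\mathbb R^{n\times n}\times\mathbb R^n$. Define
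$$a_i=\sum_{l=1}^{k} i^{\,l}(kn^k+1)^{l-1},\qquad \Delta=ka_n,\qquad p(\tau)=(\tau^{a_1},\dots,\tau^{a_n}).$$
Since $k$ is fixed, $\Delta$ is bounded by a polynomial in $n$. For $j=1,2,\dots$ let
$$p_j=p(j),\qquad C_j=\{(X,Xp_j):X\in\mathcal X\}\subseteq\mathbb R^d .$$

The perturbation argument in the next proof comes from the theory of locally linearly dependent operators [7].

**LEMMA 2.** If $f$ has no real zero, then a linear subspace $V\subseteq\mathbb R^d$ of dimension at most $k$ meets at most $\Delta$ of the sets $C_j$.

**Proof:** For $p\in\mathbb R^n$ define a linear map $U_p:V\to\mathbb R^n$ by $U_p(X,h)=Xp-h$. Let $k_0\le k$ be the largest rank of any $U_p$. In fixed bases, some $k_0\times k_0$ minor of $U_p$ is a nonzero polynomial in $p$ of degree at most $k$. (The empty minor is 1.)

This minor stays nonzero under the substitution $p=p(\tau)$. To see this, describe a monomial of degree at most $k$ by a multiset of $k$ indices from $\{0,\dots,n\}$, using 0 as padding. The monomial becomes a power of $\tau$. The digits of its exponent in base $kn^k+1$ are the first $k$ power sums of the multiset, and these determine the multiset by Newton's identities. So distinct monomials become distinct powers, of degree at most $\Delta$. It follows that $U_{p_j}$ has rank $k_0$ for all but at most $\Delta$ values of $j$.

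Take $p=p_j$ for which the rank is $k_0$, and suppose that $v=(X,Xp)$ lies in $V\cap C_j$. By Lemma 1, $X$ has rank at least $k$. Thus $v$ is a nonzero vector in the kernel of $U_p$, and $k_0\le k-1$. Hence some vector $Xq$ lies outside the image of $U_p$.

Choose $v_1,\dots,v_{k_0}\in V$ whose images form a basis of the image of $U_p$. For small $\lambda\ne0$, the vectors
$$U_{p+\lambda q}v_1,\ \dots,\ U_{p+\lambda q}v_{k_0},\ Xq$$
are independent, because they are independent at $\lambda=0$. But $U_{p+\lambda q}v=\lambda Xq$. So $U_{p+\lambda q}$ has rank greater than $k_0$, a contradiction. □

### 3.2 Two Linear Sum Units and 4-Feasibility

We first keep exactly the unit types of [22].

**THEOREM 3.** Loading is $NP_{\mathbb R}$-complete for nets with one hidden layer of two linear sum units and an output layer of linear threshold units, where consecutive layers are fully connected and there are no biases and no fixed weights.

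**Proof:** Apply Section 3.1 with $r=1$, so that $k=2$. Use $t=\Delta+1$ outputs and stimuli $(Z,z)\in\mathbb R^d$. The task has three groups of items.

1. For each homogeneous equation of Lemma 1, the stimuli $(Q_i,0)$ and $(-Q_i,0)$ have response $(1,\dots,1)$.
2. The stimulus $(-e_1e_1^T,0)$ has response $(0,\dots,0)$.
3. For $j\le t$, $i\le n$ and $\kappa=\pm1$, the stimulus $\kappa(-e_ip_j^T,e_i)$ has response 1 at output $j'$ if $\kappa(j'-j)\ge0$, and response 0 there otherwise.

Suppose that $f$ has a real zero, and take $X=vv^T\in\mathcal X$ with $v$ positive. Let the hidden units compute $\langle X,Z\rangle$ and $v\cdot z$. Give output $j'$ the weights $(1,\,v\cdot p_{j'})$. Its sum is 0 on the first group and $-1$ on the second. On the third it is
$$\kappa v_i\,\bigl(v\cdot(p_{j'}-p_j)\bigr).$$
Every coordinate of $p_j$ increases strictly with $j$, so this number has the sign of $\kappa(j'-j)$. The task is loaded.

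Conversely, suppose that the task is loaded. The sum at output $j$ is a linear form $\langle X_j,Z\rangle+h_j\cdot z$. All the vectors $(X_j,h_j)$ lie in the span $V$ of the two hidden weight vectors. By the first group, $X_j$ satisfies the homogeneous equations. By the second, $(X_j)_{11}>0$. By the third, with $j'=j$ and both signs, $h_j=X_jp_j$. Dividing by $(X_j)_{11}$ gives a point of $V\cap C_j$. So $V$ meets $\Delta+1$ of the sets $C_j$, and $f$ has a real zero by Lemma 2. □

When the stimuli are unit vectors, this kind of loading is close to the sign rank problem, which is polynomial for rank two and $\exists\mathbb R$-complete for rank three (see [4]). Theorem 3 reaches two by using linearly dependent stimuli.

### 3.3 Scalar Nets and Generic Tasks

We now replace the $t$ outputs by $t$ blocks of items and a single output. The first lemma lets a narrow net use a different linear form on each block. Passing values through a unit by shifting them into one affine piece is a familiar device for narrow nets; see [9].

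**LEMMA 4.** Let $w\ge2$.

(a) Let $Y\subset\mathbb R^w$ be finite, with coordinates $y_0,\dots,y_{w-1}$, and let $\alpha_{jl}$ be reals for $1\le j\le t$ and $1\le l<w$. Then $A(w,(w-1)t)$ has weights for which its output on $(y,e_j)\in Y\times\mathbb R^t$ is $y_0+\sum_l\alpha_{jl}y_l$, for all $y\in Y$ and all $j$.

(b) Every task with $N$ distinct stimuli and scalar responses can be loaded on $A(w,N)$.

**Proof:** Choose a point $c$ at which the two slopes of $\varphi$ differ. Choose $\kappa=\pm1$ so that $u\mapsto\varphi(c+\kappa u)$ has a nonzero slope $a$ just right of 0. Its slope just left of 0 is $\theta a$ with $\theta\ne1$. On any finite set of values $u$, and for small enough $\eta>0$,
$$\varphi(c+\kappa\eta u)=\varphi(c)+\eta a\,\bigl(u+(1-\theta)(-u)_+\bigr).$$
So a unit can compute $u+(1-\theta)(-u)_+$, up to an affine correction made in the next layer. It can also pass on $u$ itself, by first adding a constant that makes all the values positive.

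We maintain a state $y\in\mathbb R^w$ which, on the finitely many stimuli, is an affine function of the outputs of the current layer. For any $l\ge1$ and any reals $c',\beta$, one layer can perform the simultaneous *move*
$$y_l\leftarrow y_l+(1-\theta)(c'-y_l)_+,\qquad y_0\leftarrow y_0+\beta(c'-y_l)_+ .$$
One unit computes the new $y_l$, using $u=y_l-c'$. A second passes on $y_0-\beta y_l/(1-\theta)$, which the move does not change. The remaining $w-2$ units pass on the other coordinates.

Perform $t$ moves on coordinate $l$, with parameters $(c_1,\beta_1),\dots,(c_t,\beta_t)$ in this order, where $-\infty=c_0<c_1<\dots<c_t$. If $y_l$ starts at $u$, the total added to $y_0$ is
$$h(u)=\sum_{i=1}^t\beta_i\psi_i(u).$$
The functions $\psi_i$ are continuous and piecewise affine, and do not depend on $\beta_1,\dots,\beta_t$. For $c_{j-1}<u<c_j$ the first $j-1$ moves do nothing, so
$$h(u)=\beta_j(c_j-u)+\sum_{i>j}\beta_i\psi_i(u).\tag{1}$$

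For (a), choose $q_j\in(c_{j-1},c_j)$ near which every $\psi_i$ is affine. By (1), the conditions $h'(q_j)=\alpha_{jl}$ form a triangular linear system in the $\beta_j$ with diagonal entries $-1$. Solve it. Multiplying all the $c_i$ by $\lambda>0$ replaces $h(u)$ by $\lambda h(u/\lambda)$. For large $\lambda$ we obtain a function $h_l$ and points $q_{jl}=\lambda q_j$ with
$$h_l(q_{jl}+y_l)=h_l(q_{jl})+\alpha_{jl}y_l\qquad(y\in Y,\ 1\le j\le t).$$
Do this for every $l$. Start from the state whose coordinate 0 is $y_0-\sum_lh_l(q_{jl})$ and whose coordinate $l\ge1$ is $y_l+q_{jl}$. This state is a linear function of $(y,e_j)$. After all $(w-1)t$ moves, coordinate 0 has the required value.

For (b), start with $y_0=0$, and let $y_1$ be a linear form taking distinct values $q_1<\dots<q_N$ on the stimuli. Use $N$ moves with $c_{j-1}<q_j<c_j$. By (1), prescribing the values $h(q_j)$ is a triangular system with nonzero diagonal. □

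Next we must prevent a deep net from fitting a block by memorizing it. We do so by choosing stimuli that satisfy no simple algebraic relation. Such sequences go back to Strassen [21] and to Heintz and Schnorr [11]. Koiran [15] uses fast-growing integers in place of generic points in the real number model. We prove the version that we need.

A *program* is a sequence of additions, subtractions and multiplications, starting from variables and the constant 1. Call a finite sequence of reals *$D$-generic* if it has no subsequence of $M\ge3$ terms of the form
$$\bigl(F_1(u)/G_1(u),\dots,F_M(u)/G_M(u)\bigr),\qquad u\in\mathbb R^{M-2},\tag{2}$$
where every $G_i(u)\neq0$, and each polynomial $F_i,G_i$ is computed by a program of length at most $D$. Variables may be unused, so representations with fewer than $M-2$ variables are excluded too.

**LEMMA 5.** A $D$-generic sequence of $H$ distinct integers can be computed with a number of arithmetic operations polynomial in $H$ and $D$. Also, $H$ independent uniformly random integers, with a suitable number of bits polynomial in $H$ and $D$, are distinct and $D$-generic with probability at least $2/3$.

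**Proof:** Put $\Lambda=2^D$. By induction, a program of length at most $D$ computes an integer polynomial of degree at most $\Lambda$ whose coefficients have absolute sum at most $2^\Lambda$. Let $E$ be the least power of two with $E\ge(2H\Lambda)^H$.

Fix polynomials as in (2), with $M\le H$. For each set $I\subseteq\{0,\dots,E-1\}^M$ form the polynomial
$$\sum_{\nu\in I}\ \prod_{i=1}^M F_i^{\nu_i}G_i^{E-1-\nu_i}.$$
It has $M-2$ variables and degree less than $M\Lambda E$, so its monomials come from a fixed set of at most $(M\Lambda E)^{M-2}$. Each coefficient is an integer of absolute value at most $E^M2^{M\Lambda E}\le2^{2M\Lambda E}$, and so has at most $2^{3M\Lambda E}$ possible values. The number of polynomials that can arise is therefore at most
$$2^{3(M\Lambda E)^{M-1}}<2^{E^M}.$$
So two different sets $I$ give the same polynomial. Subtract, and divide by $\prod_iG_i^{E-1}$. We obtain a nonzero polynomial $\Phi$ in $M$ variables that vanishes at every point of the form (2). Its coefficients lie in $\{-1,0,1\}$, and its degree in each variable is less than $E$.

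Let $\xi_i=2^{E^{i-1}}$ for $1\le i\le H$. Each term comes from the previous one by $\log_2E$ squarings. At any subsequence of $M$ terms, the monomials of $\Phi$ take distinct powers of two as values. A nonempty signed sum of distinct powers of two is not zero. Hence the sequence is $D$-generic.

For random integers, there are at most $2^{\mathrm{poly}(H,D)}$ choices of a subsequence and of the programs. Fix one $\Phi$ for each choice. A nonzero polynomial of degree less than $HE$ vanishes at random $b$-bit integers with probability at most $HE/2^b$ [19]. A union bound over these polynomials, and over the differences of two terms, finishes the proof. □

**The task.** Fix $w\ge2$ and apply Section 3.1 with $r=w-1$, so that $k=2w-2$. The task depends on positive integers $t,R,S$ and an integer $K\ge0$, all chosen later. It has $t$ blocks of $R$ items. The number $S$ bounds the size of the nets to be ruled out. The number $K$ counts extra inputs, which are needed only for Theorem 9.

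Let $D$ be a fixed polynomial in $S,m,n,K$ that bounds the lengths of the programs in the proof of Lemma 7. These lengths do not depend on the numbers that we now choose. Use distinct terms of one $D$-generic sequence from Lemma 5 as the entries of a $K\times d$ matrix $\Gamma$ and of $R$ vectors $\zeta^1,\dots,\zeta^R\in\mathbb R^{m+n+K}$.

For $\zeta=(\gamma,z,x')\in\mathbb R^m\times\mathbb R^n\times\mathbb R^K$ and $1\le j\le t$, put
$$x_j(\zeta)=\Bigl(\sum_i\gamma_iQ_i-zp_j^T,\ z\Bigr)\in\mathbb R^d,$$
$$\sigma_j(\zeta)=\bigl(x_j(\zeta)-\Gamma^Tx',\ x',\ e_j\bigr)\in\mathbb R^{d+K+t},\qquad \rho(\zeta)=\sum_i\gamma_ib_i .$$
Block $j$ of the task $T$ consists of the items $(\sigma_j(\zeta^a),\rho(\zeta^a))$ for $1\le a\le R$. There are $N=tR$ items. Their stimuli are distinct, since a stimulus determines $j$ and $z$.

**LEMMA 6.** If $f$ has a real zero, then $T$ can be loaded on $A(w,(w-1)t)$. This net has size at most $w(K+d)+w^3t$.

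**Proof:** Take $X=\sum_{l=1}^{w-1}u_lv_l^T\in\mathcal X$. The pair $(Z,z)=x_j(\zeta)$ is a linear function of the stimulus, the same for every $j$. So are
$$y_0=\langle X,Z\rangle,\qquad y_l=u_l\cdot z\quad(1\le l<w).$$
With $\alpha_{jl}=v_l\cdot p_j$ we have, on block $j$,
$$y_0+\sum_l\alpha_{jl}y_l=\sum_i\gamma_ib_i-z^TXp_j+z^TXp_j=\rho(\zeta).$$
Apply Lemma 4(a), and absorb the linear map from the stimulus to $(y,e_j)$ into the first layer. The size is
$$w(d+K+t+1)+\bigl((w-1)t-1\bigr)w(w+1)+(w+1)\le w(K+d)+w^3t.\qquad□$$

**LEMMA 7.** Suppose that $f$ has no real zero. Put
$$P=S+2J+m(n^2+1)+n+Kd.$$
If a scalar net of size at most $S$ agrees with more than $\Delta R+t(P+1)$ items of $T$, then

(a) the net has at least $2w-1$ entry units, and

(b) $S\ge(2w-1)K-2J-1$.

**Proof:** Let $\omega$ list the weights and biases of the net, together with the slopes and intercepts of the pieces of the activations. It has at most $S+2J$ entries.

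A *pattern* chooses one affine piece for each unit. Replacing each activation by its chosen piece makes the net an affine function of the stimulus. At every stimulus, the true output equals the value of this function for some pattern. Each coefficient of the function is computed from $\omega$ by a program of length $O(S)$: evaluate the affine net at zero and at a unit vector.

Write the gradient of a pattern as $(g,g',g'')\in\mathbb R^d\times\mathbb R^K\times\mathbb R^t$. The stimulus reaches the net only through the entry units. So every such gradient is a linear combination of their vectors of weights on the input nodes.

Call a block *heavy* if the net agrees with at least $P+2$ of its items. By hypothesis, more than $\Delta$ blocks are heavy. We claim that for each heavy block $j$ some pattern satisfies
$$g\in C_j,\qquad g'=\Gamma g.\tag{3}$$

Consider a pattern, and write $g=(X,h)$. Its value at $\sigma_j(\zeta)$, minus $\rho(\zeta)$, is
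$$\sum_i\gamma_i\bigl(\langle Q_i,X\rangle-b_i\bigr)+(h-Xp_j)\cdot z+(g'-\Gamma g)\cdot x'+c,\tag{4}$$
where $c$ does not depend on $\zeta$. Condition (3) says exactly that all coefficients of $\zeta$ in (4) vanish. These coefficients and $c$ are polynomials in at most $P$ numbers, namely the entries of $\omega$, the $Q_i$, the $b_i$, $p_j$ and $\Gamma$.

Suppose that no pattern satisfies (3). Take $P+2$ items of block $j$ with which the net agrees. For each of them, (4) vanishes for the pattern used at that item, and some coefficient of $\zeta$ in (4) is nonzero. Solve for the corresponding coordinate of that item's vector $\zeta^a$.

These $P+2$ vectors have $M=(P+2)(m+n+K)$ coordinates in all. Each coordinate is now a quotient of polynomials in the $P$ numbers above and the $M-(P+2)$ coordinates not solved for. That makes at most $M-2$ variables. The denominators are nonzero, and the polynomials have programs of length polynomial in $S,m,n,K$. This contradicts genericity and proves the claim.

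The vectors $g$ supplied by (3) span a space that meets more than $\Delta$ of the sets $C_j$. By Lemma 2, its dimension is at least $k+1=2w-1$. This proves (a).

For (b), choose $k+1$ independent vectors $g$ from (3) as the columns of a matrix $\Theta$. Let the corresponding vectors $g'$ be the columns of $\Theta'$, so that $\Gamma\Theta=\Theta'$. Some $k+1$ rows of $\Theta$ form an invertible matrix $\Theta_1$. Let $\Theta_2$ consist of the other rows, and split the columns of $\Gamma$ accordingly into $\Gamma_1$ and $\Gamma_2$. Then
$$\Gamma_1=(\Theta'-\Gamma_2\Theta_2)\,\Theta_1^{-1}.$$
By Cramer's rule, all $Kd$ entries of $\Gamma$ are quotients of polynomials in the entries of $\omega$ and $\Gamma_2$, with nonzero denominators. Since $k$ is fixed, the programs again have polynomial length. The number of variables is at most
$$S+2J+Kd-(k+1)K.$$
If (b) fails, this number is at most $Kd-2$. In that case also $K\ge1$, and $Kd\ge k+1\ge3$. This contradicts genericity. □

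### 3.4 Narrow Net and 4-Feasibility

We can now prove the main result.

**THEOREM 8.** Fix a continuous, piecewise affine, non-affine activation $\varphi$ and a width $w\ge2$. Loading the fully connected, one-output architectures $A(w,L)$ is $NP_{\mathbb R}$-complete.

Moreover, for every $0<\varepsilon\le1/2$ there are $\delta>0$ and a polynomial time reduction that maps $f$ to a depth $L$ and a task $T$ of $N$ items, with the following properties. The size of $A(w,L)$ is at most $N^\varepsilon$, and:

(a) If $f$ has a real zero, then $T$ can be loaded on $A(w,L)$.

(b) Otherwise, no scalar net of size at most $N^{1-\varepsilon}$ with at most $2w-2$ entry units agrees with more than $N^{1-\delta}$ items.

**Proof:** Let $c=\lceil2/\varepsilon\rceil\ge4$. Build $T$ with
$$K=0,\qquad t=\max\{(\Delta+2)^2,\ wd+w^3,\ 2J+m(n^2+1)+n+1\},$$
$$R=t^{c-1},\qquad S=t^{c-2},$$
and put $L=(w-1)t$. Then $N=t^c$. All parameters are polynomially bounded, so by Lemma 5 the construction takes polynomial time.

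The size of $A(w,L)$ is at most $wd+w^3t\le t^2\le N^\varepsilon$, and Lemma 6 gives (a).

For (b), note that $S\ge N^{1-\varepsilon}$ and $P+1\le S+t\le2S$. By Lemma 7(a), a net as in (b) agrees with at most
$$\Delta R+t(P+1)\le(\Delta+2)t^{c-1}\le t^{c-1/2}$$
items. So we may take $\delta=1/(2c)$.

Finally, $A(w,L)$ has $w\le2w-2$ entry units and size at most $N^{1-\varepsilon}$. Hence $T$ can be loaded on it if and only if $f$ has a real zero. □

Part (b) covers nets of any depth and wiring within the stated bounds. Its size bound is close to the best possible, since Lemma 4(b) loads each of these tasks on a net of width two and size $O(N)$.

### 3.5 Arbitrary Net and 4-Feasibility

Theorem 8 limits the number of units that read the input. The matrix $\Gamma$ removes this last restriction. By Lemma 7(b), each of the $2w-1$ independent gradients costs about $K$ weights, however the net is wired.

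**THEOREM 9.** Fix $\varphi$ and $w\ge2$ as in Theorem 8, and let $0<\varepsilon<1/2$. There are $\delta>0$ and a polynomial time reduction that maps $f$ to an integer $S_0$ in unary and a task $T$ of $N$ items, with the following properties.

(a) If $f$ has a real zero, then $T$ can be loaded on an architecture $A(w,L)$ of size at most $S_0$.

(b) Otherwise, no scalar net of size at most $(2-1/w-\varepsilon)S_0$, whatever its architecture, agrees with more than $N^{1-\delta}$ items.

Consequently the free loading problem is $NP_{\mathbb R}$-complete. It is also $NP_{\mathbb R}$-hard to approximate the least size of a scalar net that loads a task within any fixed factor below 2.

**Proof:** Choose, in this order,
$$t=\max\{(\Delta+1)^2,\ m+n\},\qquad B=wd+w^3t,\qquad K=\lceil(2B+2J+2)/\varepsilon\rceil,$$
$$S_0=wK+B,\qquad S=(2w-1)K-2J-2,\qquad R=t(P+1),$$
where $P$ is as in Lemma 7. We may assume that $\varepsilon$ is rational, by decreasing it. All these numbers, and $N=tR$, are bounded by a fixed power of $t$. So the construction takes polynomial time. Lemma 6 gives (a).

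For (b), we have
$$(2-1/w-\varepsilon)S_0\le(2w-1)K-\varepsilon K+2B\le S.$$
Our $S$ violates the conclusion of Lemma 7(b). Hence a net of size at most $S$ agrees with at most
$$\Delta R+t(P+1)=(\Delta+1)N/t\le N/\sqrt t$$
items. Since $N$ is at most a fixed power of $t$, this is at most $N^{1-\delta}$ for a fixed $\delta>0$.

Taking $w=2$ and $\varepsilon=1/4$ proves completeness. Taking $w$ large and $\varepsilon$ small gives any factor below 2. □

The nets in (a) are fully connected and have only $\varphi$-units in their hidden layers. So the hardness also holds if the learner is restricted to such nets, for example to fully connected rectifier nets of any widths and depth.

### 3.6 Rational Data and the Bit Model

**COROLLARY 10.** Let tasks be rational and written in binary, and let $\varphi$ have rational slopes and intercepts. The problem of Theorem 3 is $\exists\mathbb R$-complete. The loading problems of Theorems 8 and 9 are in $\exists\mathbb R$. They are $\exists\mathbb R$-hard, with the stated gaps, under randomized polynomial time reductions that never err when $f$ has a real zero.

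**Proof:** For membership, introduce real variables for the weights and for the value of each unit on each item. In the free loading problem, also introduce zero-one variables for the edges and the unit types. Agreement is then expressed by an existential formula of polynomial size.

For hardness, let $f$ have integer coefficients. The entries of the $Q_i$, $b_i$ and $p_j$ have polynomially many bits, so the reduction of Theorem 3 runs in polynomial bit time. In Theorems 8 and 9, use the random sequence of Lemma 5. Lemma 6 holds for every choice of the sequence. Lemma 7 holds whenever the sequence is generic, which has probability at least $2/3$. □

### 3.7 Width One and Linear Programming

We finish by showing what happens below two.

**THEOREM 11.** Each of the following problems reduces in polynomial time to the feasibility of at most two systems of weak or strict linear inequalities. In the bit model, each is therefore in $P$.

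(a) The problem of Theorem 3 with one hidden unit in place of two.

(b) Loading $A(1,L)$ when $\varphi$ is the rectifier.

**Proof:** (a) Let the hidden unit compute the linear form $\ell$. Each output tests $\ell\ge0$, tests $\ell\le0$, or is constantly 1. Discard the outputs whose required values are all 1, and merge outputs with identical required values. If more than two remain, the task cannot be loaded. Otherwise, replacing $\ell$ by $-\ell$ if necessary, we may assume that the first remaining output tests $\ell\ge0$ and that the second, if present, tests $\ell\le0$. The items are now linear inequalities in the coefficients of $\ell$.

(b) Let $a$ and $b$ be the least and greatest responses. The case $a=b$ is trivial, so let $a<b$. By induction on the layers, the net computes $\min(\max(\ell,a'),b')$ for an affine function $\ell$ and some $-\infty\le a'\le b'\le\infty$. If the net loads the task, then $a'\le a$ and $b\le b'$. Hence each item satisfies
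$$\ell(\sigma)=\rho\ \text{ if }a<\rho<b,\qquad \ell(\sigma)\le a\ \text{ if }\rho=a,\qquad \ell(\sigma)\ge b\ \text{ if }\rho=b.$$
Conversely, any such $\ell$ gives the fit $b-(b-a-(\ell-a)_+)_+$, which $A(1,L)$ computes for every $L\ge2$.

For $L=1$ we may take $a'=-\infty$ or $b'=\infty$. Then one of the two families of inequalities becomes a family of equations. This gives two systems, whose solutions yield the fits $b-(b-\ell)_+$ and $a+(\ell-a)_+$, respectively. □

## 4 Conclusions

The $NP_{\mathbb R}$-completeness of loading does not depend on special wiring, fixed weights or wide layers. Two hidden units are enough with Zhang's unit types, and width two with one output is enough with rectifiers. In both cases, going from two to one leaves only linear inequalities. The hardness also remains when the learner may use any architecture of a given size, so it is a property of the tasks themselves.

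The results have limits. Our tasks have many inputs, whereas those of [3] have two inputs and a wide hidden layer. The bit model versions of Theorems 8 and 9 use randomness. We do not prove $NP_{\mathbb R}$-hardness for a factor of 2 or more in Theorem 9. Finally, our gaps concern the size of the net and the number of items fitted exactly, and give no lower bound on the numerical error of an approximate fit.
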